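# The Smallest Cache for Planning in Continuous Space Markovian Decision Problems

Claude

*Autonomous unpublished manuscript*

The planners of Rust and Szepesvári store a cache of sample states with their values, and choose each action by averaging over this cache. We ask how small the cache can be. Let the transition density be $L$-Lipschitz in the current state, let $d$ be the dimension and let $H$ be the effective horizon. We show that the smallest weighted cache yielding a uniformly $\varepsilon$-optimal policy has worst-case size of the exact order

$$\min\left\{\left(\frac{LH^3}{\varepsilon^2}\right)^{\frac{d}{d+1}},\ \left(\frac{L^2H^4}{\varepsilon^2}\right)^{\frac{d}{d+2}}\right\},$$

as long as this is below the Monte-Carlo order. The lower bound extends to arbitrary data structures. For large $L$ we show that a factor $d\log L$ is necessary, and that it multiplies only $H^2$.

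Keywords: Markovian Decision Problems, planning, random Bellman operator, discrepancy, space–time trade-offs

## 1. Introduction

A planner for a Markovian Decision Problem (MDP) with a continuum of states can keep only a finite summary of the solution. Rust [15] proposed a particularly simple one. In an off-line phase, one draws random states, solves the MDP restricted to them, and stores the resulting values in a *cache*. In the on-line phase, one values an action by averaging the cached values with weights proportional to the transition density. The size of the cache thus determines both the memory used and the cost of every decision.

Szepesvári [17] showed that the policy obtained in this way is uniformly near-optimal. He assumed only that the density is bounded by $K$ and is $L$-Lipschitz in the *current* state. The rewards, and the dependence on the next state, may be merely measurable. For rewards in $[0,1]$, his cache has about $K^2H^8\varepsilon^{-2}d\log L$ points, where $H=1/(1-\gamma)$. He also asked whether the points could be distributed better.

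Later work examined the scope of Rust's assumptions [4], extended shared samples to other models [3, 9], and counted the simulator calls needed to estimate one value [2]. The mesh bounds of [3, 15, 17] all require order $\varepsilon^{-2}$ points. In finite MDPs, the number of simulator calls needed per state–action pair is known to be $H^3/\varepsilon^2$ up to a logarithm [1, 20]. The classical alternative to sampling is a grid [5]. In the present model, tabulating continuation values on a grid takes order $(LH^2/\varepsilon)^d$ entries.

These results do not say how much must be *kept* once the off-line work is over. We therefore ask: **if the points, their weights and their values may be chosen freely, how small can the cache be?**

The answer is the formula in the abstract. In every fixed dimension its order is below both $H^3/\varepsilon^2$ and the size of the grid. For example, on the unit interval with a fixed horizon, order $\varepsilon^{-2/3}$ points are necessary and sufficient. We also determine how the work per decision falls when more storage is allowed, and we show that the factor $d\log L$ of [17] cannot be removed by any choice of cache.

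Several ingredients are borrowed. Rates that combine sampling with smoothness are familiar from parametric integration [8] and from the approximation of convex combinations [12]. Repeated partial colouring was used for sparsification in [13, 14, 16]. For a fixed horizon, the upper bound $\varepsilon^{-2d/(d+2)}$ is what these methods lead one to expect. We also use the total-variance argument of [1] and variance-penalized Bellman operators in the manner of [10, 19]. The contributions here are the sharp joint dependence on horizon and accuracy, with its two regimes, and the matching lower bounds for policies.

Section 2 describes the model and Section 3 the construction. The results are stated in Section 4 and proved in Section 5. Section 6 lists what remains open.

## 2. Preliminaries

### 2.1. Notation

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Products of vectors are taken coordinatewise. For a state–action pair $z=(x,a)$ we write

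$$PV(z)=\int p(y|z)V(y)\,dy,\qquad \operatorname{Var}_zV=P(V^2)(z)-(PV(z))^2 .$$

The optimal value function is $V^*$, and $V_\pi$ is the value of a policy $\pi$. The policy is *$\varepsilon$-optimal* if $V^*(x)-V_\pi(x)\le\varepsilon$ for every $x$. The *gap* of $a$ at $x$ is $V^*(x)-r(x,a)-\gamma PV^*(x,a)$. Recall that $V^*-V_\pi$ is the expected discounted sum of the gaps incurred by $\pi$.

The bounds are expressed through the increasing function

$$\varphi(b)=\min\{bH,\ (bH)^2\}.$$

It satisfies $t\varphi(b)\le\varphi(tb)\le t^2\varphi(b)$ for $t\ge1$.

### 2.2. The Model

The state space is $\mathcal X=[0,1]^d$, and there are $A\ge2$ actions. The reward $r$ and the transition density $p$ are measurable. The discount factor satisfies $1/2\le\gamma<1$, and $0<\varepsilon\le H$.

**Assumption 2.1.** $0\le r\le1$ and $p\le K$.

**Assumption 2.2.** $|p(y|x,a)-p(y|x',a)|\le L\|x-x'\|_1$ for all $x,x',y,a$.

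We take $K\ge5$ and $L\ge25$, so that the class contains the examples of Section 5.3. "Every MDP" means every MDP in this class.

### 2.3. Caches

A *cache of size $n$* consists of at most $n$ triples $(y_j,w_j,v_j)$, where $y_j\in\mathcal X$, $w_j\ge0$ and $v_j\in\mathbb R$. Its policy maximizes

$$\hat Q(x,a)=r(x,a)+\gamma\,\frac{\sum_jw_j\,p(y_j|x,a)\,v_j}{\sum_jw_j\,p(y_j|x,a)}. \tag{1}$$

Here $0/0=0$, and ties are broken in a fixed order. With equal weights this is the decision rule of [17]. Let $N^*$ be the least $n$ such that every MDP has a cache of size $n$ whose policy is $\varepsilon$-optimal.

To separate storage from on-line work, cut $\mathcal X$ into $k^d$ equal cubes and give each its own cache of size $n$. At a state $x$, use the cache of the cube containing $x$; the cached points may lie anywhere in $\mathcal X$. We call this a *$(k,n)$-atlas*. It stores $s=k^dn$ triples and uses $nA$ density evaluations per decision. A single cache is the case $k=1$.

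For the lower bound we also allow an arbitrary on-line phase, as in the systematic data structures of [6]. For $s,n\ge1$, an *$(s,n)$-planner* is a possibly randomized procedure that receives a state and a string of $s$ bits, and returns an action. It may evaluate $r$ freely, and it may evaluate $p$ at $n$ adaptively chosen triples $(y,x',a)$. The planner is *$\varepsilon$-sound* if, for every MDP, some string makes the induced stationary policy $\varepsilon$-optimal. There is no limit on the effort spent in finding this string.

## 3. The Algorithm

The construction begins with a large random cache and thins it. It does not store approximations of $V^*$. With those values, the error in an action that is never taken could be paid at every step, and the variance of such an action is not controlled along the trajectory. We store slightly pessimistic values instead.

Put $\xi=\varepsilon/(8H)\le1/8$. For measurable $U:\mathcal X\to[0,H]$, define

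$$\sigma_U(z)=\sqrt{1+\frac{\operatorname{Var}_zU}{H}},\qquad (T_\xi U)(x)=\max\Big\{0,\ \max_a\,(r+\gamma PU-\xi\sigma_U)(x,a)\Big\}. \tag{2}$$

Given points $y_1,\dots,y_N$, let $\hat T_\xi$ be the same operator for the kernel that moves from $z$ to $y_j$ with probability proportional to $p(y_j|z)$. The parameters are

$$\kappa=\frac{c\,\xi}{H^2},\qquad N=\left\lceil\frac{CK^2d}{\kappa^2}\log\frac{dLA}{\kappa}\right\rceil,\qquad \delta=\frac{\xi}{24KHN}. \tag{3}$$

**Table 1. Construction of a $(k,n)$-atlas, $n\ge256A$**

| Step | Operation |
|---|---|
| 1 | Draw independent uniform points $y_1,\dots,y_N\in\mathcal X$. |
| 2 | Apply $\hat T_\xi$ to zero $\lceil H\log(1/\kappa)\rceil$ times, obtaining $v\in[0,H]^N$. |
| 3 | For each of the $k^d$ cubes, start from the weights $w_j=1/N$. |
| 4 | While more than $n$ weights are positive, perform a thinning round. |
| 5 | Store the surviving triples $(y_j,w_j,v_j)$ as the cache of that cube. |

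To describe a thinning round, fix one of the cubes, $B_0$. Its $2^{dl}$ dyadic subcubes form *level $l$*. On each of them, $p(y|\cdot,a)$ varies by at most

$$b_l=dL2^{-l}/k .$$

Let $J$ be the first level with $b_J\le\delta$. For a cube $B$ of level at most $J$, define its *lower envelope* $\underline p_{B,a}\in\mathbb R^N$ by

$$\underline p_{B,a}(j)=\min\{p(y_j|x,a):\ x\text{ is the centre of a level-}J\text{ cube inside }B\}.$$

For $f\in\mathbb R^N$, let $E(f)$ be the linear span of $f$, $fv$ and $fv^2$.

Suppose that the probability vector $w$ has $m>n$ positive entries. Let $I$ index the $\lceil m/2\rceil$ smallest of these, and write $\tilde f=(w_jf_j)_{j\in I}$. Let $\ell\le J$ be the largest level with $256A2^{d\ell}\le m$. Find $\chi\in[-1,1]^I$ with the following properties.

* **(T1)** $\langle\chi,\tilde f\rangle=0$ for $f=\mathbf 1$, and for all $f\in E(\underline p_{B,a})$ with $B$ of level $\ell$.
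* **(T2)** If $i\ge1$ and $B$ has level $\ell+i\le J$ and parent $B'$, then $|\langle\chi,\tilde f\rangle|\le21\sqrt{di}\,\|\tilde f\|_2$ for all $f\in E(\underline p_{B,a}-\underline p_{B',a})$.
* **(T3)** At least $m/8$ coordinates satisfy $\chi_j\le-1+\delta$.

Conditions (T1) and (T2) are imposed for every action. Multiply $w_j$ by $1+\chi_j$ for $j\in I$, delete the points in (T3), and renormalize. This completes the round.

## 4. Results

The first theorem is the upper bound. Its condition does not involve $K$.

**Theorem 4.1.** *Let $n\ge256A$ and $s=k^dn$. If*

$$n\ \ge\ Cd\,\frac{H^2}{\varepsilon^2}\ \varphi\!\left(dL\,(A/s)^{1/d}\right), \tag{4}$$

*then every MDP has an $\varepsilon$-optimal $(k,n)$-atlas. The algorithm of Table 1 finds one with probability at least $3/4$. For fixed $d$, its expected number of arithmetic operations and model evaluations is polynomial in $k,A,K,L,H$ and $1/\varepsilon$.*

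The second theorem matches (4), up to factors depending only on $d$ and $A$, whenever $Ls^{-1/d}\le K$.

**Theorem 4.2.** *Let $\varepsilon\le cH$. Suppose either that every MDP has an $\varepsilon$-optimal $(k,n)$-atlas and $s=k^dn$, or that an $\varepsilon$-sound $(s,n)$-planner exists. Then*

$$n\ \ge\ c\,\frac{H^2}{\varepsilon^2}\ \varphi\!\left(\min\left\{K,\ \frac{L}{d\,s^{1/d}}\right\}\right). \tag{5}$$

Put $s=n$ and solve (4) and (5) separately for each branch of the minima. This answers our question.

**Corollary 4.3.** *Let $\varepsilon\le cH$ and*

$$N_0=\min\left\{(LH^3/\varepsilon^2)^{d/(d+1)},\ (L^2H^4/\varepsilon^2)^{d/(d+2)}\right\}.$$

*There are positive constants $c_d$ and $C_{d,A}$, depending only on their subscripts, such that*

$$c_d\min\{N_0,\ KH^3/\varepsilon^2\}\ \le\ N^*\ \le\ C_{d,A}\,N_0 .$$

In particular, for fixed $d,A,K,L$ we have $N^*\asymp N_0$ uniformly in $H$ and $\varepsilon\le cH$, with no logarithmic factors. The two regimes meet where $H^2/\varepsilon^2=(LH)^d$. At fixed accuracy, the cache grows like $H^{4/3}$ if $d=1$ and like $H^{3d/(d+1)}$ if $d\ge2$.

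The last theorem covers large $L$ and large $d$.

**Theorem 4.4.** *We always have*

$$N^*\le C\,\frac{KH^2}{\varepsilon^2}\left(H\log(KAH)+d\log\frac{dLH}{\varepsilon}\right). \tag{6}$$

*If $\varepsilon\le H/100$, $L\ge10K$ and $(L/(4K))^d\ge C(KH^2/\varepsilon^2)^4$, then*

$$N^*\ge c\,\frac{KH^2}{\varepsilon^2}\ d\log\frac LK. \tag{7}$$

For $\varepsilon\le cH$ and all sufficiently large $L$, inequalities (5)–(7) show that $N^*$ has order $KH^2\varepsilon^{-2}(H+d\log L)$, apart from the factor $\log(KAH)$ in the first term.

The proofs go as follows. With pessimistic values, it is enough to approximate each continuation value to within $\xi\sigma$. Thinning achieves this because differences of lower envelopes are uniformly small and are also dominated by the density itself. These two facts give the two branches of $\varphi$. For the lower bounds, we hide an independent majority problem in each of many small cells. The storage is too small to record the answers, and the on-line phase is too short to recompute them.

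## 5. Proof

### 5.1. Pessimistic Values

**Lemma 5.1.** *For any transition kernel, the operator (2) maps the measurable functions $\mathcal X\to[0,H]$ into themselves and is a $\gamma$-contraction in the supremum norm.*

*Proof.* The first claim follows from $1+\gamma H=H$. For the second, let $U_t=U+t(U'-U)$ with $0\le t\le1$. Then

$$\frac{d}{dt}\big(\gamma PU_t-\xi\sigma_{U_t}\big)(z)=\int(U'-U)(y)\left[\gamma-\xi\,\frac{U_t(y)-PU_t(z)}{H\sigma_{U_t}(z)}\right]P(dy|z).$$

The bracket is at least $\gamma-\xi\ge0$, and its integral is $\gamma$. So the derivative is at most $\gamma\|U'-U\|_\infty$ in absolute value. Taking maxima preserves the resulting bound. $\square$

From now on $V$ is the fixed point of $T_\xi$, and $\sigma=\sigma_V$. For every action,

$$V(x)\ge(r+\gamma PV-\xi\sigma)(x,a). \tag{8}$$

**Lemma 5.2.** *For every policy and initial state, $\mathbb E\sum_{t\ge0}\gamma^t\sigma(x_t,a_t)\le2H$.*

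*Proof.* Call this sum $S$, and let $\Sigma$ be the corresponding sum of $\operatorname{Var}V$. By (8), $V-\gamma PV+\xi\sigma\ge0$. Hence

$$V^2-\gamma(PV)^2\le V^2-(\gamma PV)^2\le2H(V-\gamma PV)_+\le2H(V-\gamma PV+\xi\sigma),$$

and so

$$\gamma\operatorname{Var}V\le\gamma P(V^2)-V^2+2H(V-\gamma PV+\xi\sigma).$$

Summing along the trajectory and telescoping gives

$$\gamma\Sigma\le-V(x_0)^2+2HV(x_0)+2H\xi S\le H^2+2H\xi S.$$

By the Cauchy–Schwarz inequality, and since $\gamma\ge1/2$ and $\xi\le1/8$,

$$S^2\le H^2+\Sigma\le3H^2+HS/2 .$$

This implies $S\le2H$. $\square$

**Lemma 5.3.** *Suppose that $|\hat Q-r-\gamma PV|(x,a)\le\xi\sigma(x,a)+e(x)$ everywhere, where $e\ge0$. If $\pi$ is greedy for $\hat Q$, then*

$$\|V^*-V_\pi\|_\infty\le\frac\varepsilon2+2\|e\|_\infty+2KH\int e(x)\,dx .$$

*Proof.* Iterating (8) along an optimal policy and using Lemma 5.2 gives $V\ge V^*-2\xi H$.

For $a=\pi(x)$, greediness gives

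$$(r+\gamma PV+\xi\sigma)(x,a)+2e(x)\ \ge\ \max_{a'}\,(r+\gamma PV-\xi\sigma)(x,a').$$

The left side is also nonnegative, so it is at least $V(x)$. Iterating along $\pi$ yields

$$V\le V_\pi+2\xi H+2\,\mathbb E\sum_t\gamma^te(x_t).$$

For $t\ge1$ the state $x_t$ has density at most $K$. Since $4\xi H=\varepsilon/2$, the lemma follows. $\square$

### 5.2. Proving the Upper Bounds

For each pair $z$, define three polynomials on $[0,H]$:

$$\psi_{z,0}(u)=1,\qquad\psi_{z,1}(u)=\frac{u-PV(z)}{\sigma(z)},\qquad\psi_{z,2}(u)=\frac{\psi_{z,1}(u)^2}{H}.$$

Their true moments $\mu_{z,\alpha}=\int p(y|z)\psi_{z,\alpha}(V(y))\,dy$ satisfy $\mu_{z,0}=1$, $\mu_{z,1}=0$ and $\mu_{z,2}\le1$. Moreover,

$$|\psi_{z,\alpha}|\le H\quad(\alpha=0,1,2),\qquad\psi_{z,\alpha}^2\le H\psi_{z,2}\quad(\alpha=1,2). \tag{9}$$

Call a probability vector $w$ *$\eta$-accurate* if

$$\Big|\sum_jw_j\,p(y_j|z)\,\psi_{z,\alpha}(v_j)-\mu_{z,\alpha}\Big|\le\eta \tag{10}$$

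for $\alpha=0,1,2$ and all $z=(x,a)$ with $x\in B_0$. If (10) holds at $z$ for $\alpha=0,1$ with $\eta=\xi/2$, then (1) satisfies

$$|\hat Q-r-\gamma PV|(z)\le\sigma(z)\,\frac{\xi/2}{1-\xi/2}\le\xi\sigma(z). \tag{11}$$

**Lemma 5.4.** *With probability at least $3/4$, the uniform weights in Step 3 are $\xi/8$-accurate for all cubes.*

*Proof.* Consider, for $\alpha=0,1,2$, the averages

$$\frac1N\sum_jp(y_j|x,a)\,(V(y_j)/H)^\alpha .$$

Their terms lie in $[0,K]$. Both the averages and their expectations are $L$-Lipschitz in $x$. Apply Hoeffding's inequality on a $\kappa/(4L)$-net of $\mathcal X$, which can be chosen with at most $(1+4dL/\kappa)^d$ points. By (3), with probability at least $3/4$ all the averages are within $\kappa$ of their expectations.

On this event, the sampled kernel reproduces the mean of $V$ to within $C\kappa H$ and its variance to within $C\kappa H^2$. Thus $\|\hat T_\xi V-V\|_\infty\le C\kappa H$. Lemma 5.1, applied to the sampled kernel, gives $|v_j-V(y_j)|\le C\kappa H^2$ after Step 2.

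Each $\psi_{z,\alpha}$ is $2$-Lipschitz, and as a polynomial in $u/H$ it has coefficients bounded by $2H$. So the left side of (10) is at most $C\kappa H^2$. This is at most $\xi/8$ when the constant in the definition of $\kappa$ is small enough. $\square$

Thinning rests on the following partial colouring theorem.

**Theorem 5.5** (Lovett and Meka [11]). *Let $u_1,\dots,u_R\in\mathbb R^D$, and let $\lambda_1,\dots,\lambda_R\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le D/16$. Let $0<\delta<0.1$. A randomized algorithm, running in time polynomial in $R,D,1/\delta$, finds with probability at least $0.1$ a point $\chi\in[-1,1]^D$ such that $|\langle\chi,u_i\rangle|\le\lambda_i\|u_i\|_2$ for all $i$, and $|\chi_j|\ge1-\delta$ for at least $D/2$ coordinates.*

**Lemma 5.6.** *A vector satisfying (T1)–(T3) exists. It can be found in expected time polynomial in $N,A,2^{dJ}$ and $1/\delta$.*

*Proof.* For each space in (T1) and (T2), choose an orthonormal basis of its image under $f\mapsto\tilde f$.

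Give the basis vectors from (T1) the threshold $0$. There are at most $1+3A2^{d\ell}\le m/64$ of them. Give the basis vectors of level $\ell+i$ the threshold $12\sqrt{di}$. These contribute at most

$$\sum_{i\ge1}3A2^{d(\ell+i)}e^{-9di}\le m/64$$

to the sum in Theorem 5.5. The total is at most $m/32\le|I|/16$, so the theorem applies. We repeat its algorithm until the output has the stated properties.

Each space has dimension at most three, and $12\sqrt3<21$, so (T1) and (T2) hold. At least $m/4$ coordinates have absolute value at least $1-\delta$. Replacing $\chi$ by $-\chi$ if necessary gives (T3). $\square$

The next lemma is the main step.

**Lemma 5.7.** *Let $b=dL(A/s)^{1/d}$. If $w$ is $\eta$-accurate with $\eta\le1$ and has $m>n$ positive entries, then one thinning round produces an $\eta'$-accurate vector, where*

$$\eta'=\eta+C\sqrt{d\,\varphi(b)/m}+3\delta KH .$$

*Proof.* Fix $z=(x,a)$ and $\alpha$. Write $p=(p(y_j|z))_j$ and $\psi=(\psi_{z,\alpha}(v_j))_j$. Let $\underline p_l$ be the lower envelope, for action $a$, of the level-$l$ cube containing $x$. These vectors increase with $l$, and $\|p-\underline p_J\|_\infty\le\delta$. Therefore

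$$p=\underline p_\ell+\sum_{i=1}^{J-\ell}\Delta_i+(p-\underline p_J),\qquad\Delta_i=\underline p_{\ell+i}-\underline p_{\ell+i-1},$$

where

$$0\le\Delta_i\le\min\{b_{\ell+i-1},\ p+\delta\}. \tag{12}$$

Reweighting changes the sum in (10) by $\langle\chi,\widetilde{p\psi}\rangle$. The term $\underline p_\ell$ contributes nothing, by (T1). The term $p-\underline p_J$ contributes at most $\delta H$.

It remains to consider the $\Delta_i$, so assume $\ell<J$. Accuracy and (9) give $\sum_jw_jp_j\psi_j^2\le2H$. We bound $\Delta_i^2$ by (12) in two ways, as $b_{\ell+i-1}^2$ and as $b_{\ell+i-1}(p+\delta)$. This gives

$$\sum_jw_j\Delta_i(j)^2\psi_j^2\le\min\{b_{\ell+i-1}^2H^2,\ b_{\ell+i-1}(2H+\delta H^2)\}\le3\cdot2^{1-i}\varphi(b_\ell).$$

Every weight indexed by $I$ is at most $2/m$, so

$$\|\widetilde{\Delta_i\psi}\|_2^2\le6\cdot2^{1-i}\varphi(b_\ell)/m.$$

Since $\Delta_i\psi\in E(\Delta_i)$, condition (T2) bounds the total contribution of these terms by

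$$\sum_{i\ge1}21\sqrt{6\,di\,2^{1-i}\varphi(b_\ell)/m}\le C\sqrt{d\,\varphi(b_\ell)/m}.$$

The maximality of $\ell$ gives $2^{-\ell}\le2(256A/m)^{1/d}$. Hence $b_\ell\le512\,b$ and $\varphi(b_\ell)\le C\varphi(b)$.

Finally, the reweighted vector has total mass one by (T1), and the deleted points carry mass at most $\delta$. Deleting them and renormalizing moves the vector by at most $2\delta$ in $\ell^1$. This changes the sum in (10) by at most $2\delta KH$. $\square$

*Proof of Theorem 4.1.* Work on the event of Lemma 5.4. Every round starts with $m>n$ and multiplies $m$ by at most $7/8$. So the sum of $m^{-1/2}$ over all rounds is at most $Cn^{-1/2}$, and there are at most $N$ rounds. By induction, Lemma 5.7 and (4) show that the accuracy never exceeds

$$\frac\xi8+C\sqrt{\frac{d\,\varphi(b)}n}+3N\delta KH\le\frac\xi8+\frac\xi4+\frac\xi8=\frac\xi2 .$$

Thus (11) holds in every cube, and Lemma 5.3 applies with $e=0$. The running time follows from (3), Lemma 5.6 and $2^J\le2dL/\delta$. $\square$

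*Proof of (6).* Take $n$ independent uniform points, equal weights and $v_j=V(y_j)$, with $n$ of the order stated in (6).

Fix $z$. For $\alpha=0,1$, the variables $p(y_j|z)\psi_{z,\alpha}(v_j)$ are bounded by $KH$ and have second moment at most $KH$. By Bernstein's inequality, (11) fails at $z$ with probability at most

$$4\exp\big(-cn\xi^2/(KH)\big)\le\frac1{4AKH}.$$

Let $F$ be the set of states at which (11) fails for some action. By Fubini's theorem and Markov's inequality, $F$ has measure at most $1/(KH)$ with probability at least $3/4$.

The variables $p(y_j|z)(v_j/H)^\alpha$, $\alpha=0,1$, are bounded by $K$ and have second moment at most $K$. Apply Bernstein's inequality on a $\xi/(32L)$-net. Since $n\ge CK\xi^{-2}(d\log(dL/\xi)+\log A)$, with probability at least $3/4$ their averages are within $\xi/8$ of their expectations for all $z$. In that case $|\hat Q-r-\gamma PV|\le\xi H$ everywhere.

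On the intersection of the two events, apply Lemma 5.3 with $e=\xi H\mathbf 1_F$. The loss is at most $\varepsilon/2+4\xi H=\varepsilon$. $\square$

### 5.3. A Family of Hard MDPs

We use two actions, $a=\pm1$. Any further actions are copies of these. Let $R_0$, $R_+$ and $R_-$ be the slabs on which the first coordinate lies in $[0,\frac15]$, $[\frac25,\frac35]$ and $[\frac45,1]$, respectively. Let $U_0,U_+,U_-$ be their uniform densities.

The reward is $1$ on $R_+$, $0$ on $R_-$ and $1/2$ elsewhere. From $R_\pm$, every action leads to $U_\pm$. The values on $R_+$ and $R_-$ are therefore $H$ and $0$. Between consecutive slabs, interpolate their uniform densities linearly in the first coordinate.

The dynamics on $R_0$ depend on positive integers $u,G,W$ and on numbers $q\in(0,1]$ and $\rho\ge2$. Cut $R_0$ into $M=(5u)^d/5$ cubic *cells* of side $1/(5u)$. Let

$$\tau(x)=\min\{1,\ 5u\rho\cdot\operatorname{dist}_\infty(x,\text{ boundary of the cell of }x)\}.$$

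The *core* of a cell is the part where $\tau=1$. Also cut each of $R_\pm$ into $GW$ pieces $R_\pm(g,j)$ of equal measure, indexed by $g\le G$ and $j\le W$.

An *array* assigns to each cell $i$ and each $g\le G$ a position $j_{ig}\le W$ and a sign $\theta_{ig}=\pm1$. Let $\nu_{i,a}$ be the uniform density on

$$\bigcup_{g\le G}R_{a\theta_{ig}}(g,j_{ig}).$$

It equals $5W$ on this set. For $x$ in cell $i$, put

$$p(\cdot|x,a)=(1-q\tau(x))\,U_0+q\tau(x)\,\nu_{i,a}.$$

The function $\tau$ vanishes on all cell boundaries, so $p$ is continuous in $x$. Assumptions 2.1 and 2.2 hold provided that

$$5qW\le K,\qquad25\rho\,u\,qW\le L. \tag{13}$$

Write $S_i=G^{-1/2}\sum_g\theta_{ig}$. The mean of $V^*$ under $\nu_{i,a}$ is $\frac H2(1+aS_i/\sqrt G)$. Call the action $a$ *$t$-wrong* in cell $i$ if $aS_i\le-t$. On the core of the cell, such an action has gap at least

$$\frac{qHt}{2\sqrt G}. \tag{14}$$

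A *probe* $(i,g,j)$ returns $\theta_{ig}$ if $j=j_{ig}$, which we call a *hit*, and returns $0$ otherwise. Any evaluation of $p$ can be answered with one probe. The rewards do not depend on the array.

From now on, all positions and signs are independent and uniform. The next lemma is a direct-product bound followed by a union bound.

**Lemma 5.8.** *There is an absolute constant $C_0\ge1$ with the following property. Let $t\ge1$, $B\ge1$ and $\beta=e^{-C_0t^2}$, and assume*

$$G\ge1000t^2,\qquad GW\ge1000n,\qquad\beta M\ge64B.$$

*Consider at most $e^B$ decision trees, each making at most $Mn$ probes. Suppose that each leaf lists at most $e^B$ vectors in $\{\pm1\}^M$. With probability at least $1/2$, every vector listed at every leaf reached is $t$-wrong in at least $\beta M/4$ cells.*

*Proof.* Fix a tree. We may assume that it never repeats a probe, and never probes a group $(i,g)$ again after a hit in that group.

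We first count hits. At most $2Mn/W$ groups receive $W/2$ or more misses. A probe in a group with fewer than $W/2$ previous misses hits with conditional probability at most $2/W$. So the number $Y$ of hits from probes of the latter kind satisfies $\mathbb Ee^Y\le e^{4Mn/W}$. Outside an event of probability $e^{-M}$, the total number of hits is therefore at most

$$6Mn/W+M\le MG/100 .$$

Next let $Z_i$ be the sum of the signs revealed in cell $i$. Fix $a\in\{\pm1\}^M$, and add up the terms $a_i\theta_{ig}$ as they are revealed, stopping after at most $MG/100$ hits. This is a martingale. By Azuma's inequality, its final value exceeds $M\sqrt G/4$ with probability at most $e^{-3M}$.

Take a union bound over the $2^M$ choices of $a$. With probability at least $1-2e^{-M}$, the leaf reached has at most $MG/100$ hits and satisfies $\sum_i|Z_i|\le M\sqrt G/4$. At such a leaf, at least $M/2$ cells have both $|Z_i|\le\sqrt G$ and at least $G/2$ unrevealed signs.

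Given the leaf, the unrevealed signs are independent and uniform. We use the standard binomial estimate that a sum of $G'$ uniform signs is at most $-h$ with probability at least $ce^{-Ch^2/G'}$, for $0\le h\le G'/7$. Take $h=(t+1)\sqrt G\le G/15$. For a fixed listed vector, each of those $M/2$ cells is then $t$-wrong with probability at least $\beta$, independently, if $C_0$ is large enough. By Chernoff's bound, fewer than $\beta M/4$ of them are $t$-wrong with probability at most $e^{-\beta M/16}$.

Summing over lists and trees, the failure probability is at most

$$e^B\big(2e^{-M}+e^Be^{-\beta M/16}\big)\le2e^{-63B}+e^{-2B}<\tfrac12.\qquad\square$$

An atlas contains real numbers, so we must count its possible behaviours. We use Warren's theorem [18] in the form given in [7]: if $R\ge D$, then $R$ real polynomials of degree at most two in $D$ variables have at most $(16eR/D)^D$ sign patterns in $\{-1,0,1\}^R$.

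**Lemma 5.9.** *Suppose that $k$ divides $u$, that $GW\ge n$, and that $M\ge2s$, where $s=k^dn$. The policy of a $(k,n)$-atlas is constant on each core. There are at most $(eGW/n)^s$ trees, each making $Mn$ probes and having lists of length at most $(40M/s)^{6s}$, with the following property. For every array and every $(k,n)$-atlas, the vector of actions on the cores is listed at a leaf reached.*

*Proof.* Each core lies in one cube of the atlas, and $p$ and $r$ are constant on it as functions of the current state. This proves the first claim.

For each cube, choose a set of $n$ pairs $(g,j)$ containing every pair for which the cache has a point in $R_+(g,j)\cup R_-(g,j)$. There are at most $\binom{GW}{n}^{k^d}\le(eGW/n)^s$ possible choices. Each choice defines a tree that probes these pairs in every cell of the corresponding cube.

On the cores, formula (1) depends on a cache only through the totals of $w_j$ and of $w_jv_j$ over $R_0$ and over each of the $2n$ selected pieces. Altogether these are at most $6s$ real variables. Once the probes are answered, the numerators $N_\pm$ and denominators $D_\pm$ in (1) are known linear forms in these variables. The action in a cell is determined by the signs of

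$$N_+,\quad N_-,\quad D_+,\quad D_-,\quad N_+D_--N_-D_+ .$$

Warren's theorem with $R=5M$ and $D=6s$ bounds the length of the lists. $\square$

### 5.4. Proving the Lower Bounds

*Proof of Theorem 4.2.* In the case of a planner, put $k=1$. Let $C_1$ be a large absolute constant, and let $u$ be the least multiple of $k$ with $u\ge(C_1s)^{1/d}$. Then $M\ge C_1s$ and $u\le2C_1s^{1/d}$.

Take $\rho=4d$. The cores then occupy a fraction $(1-\frac1{2d})^d\ge\frac12$ of $R_0$. Set $t=1$ and

$$b=\min\Big\{\frac K5,\frac L{100du}\Big\},\qquad q=\min\Big\{b,\frac1H\Big\},$$

$$W=\min\{n,\max\{1,\lfloor bH\rfloor\}\},\qquad G=\lceil1000n/W\rceil .$$

We have $qW\le b$, so (13) holds. Also $G\ge1000$ and $1000n\le GW\le1001n$.

For atlases, apply Lemmas 5.8 and 5.9 with $B=6s\log(40M/s)$. Their conditions hold when $C_1$ is large enough. We obtain an array on which every atlas is $1$-wrong in at least $\beta M/4$ cells.

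For a planner, fix its coin tosses and a relative position within a core. For each of the $2^s$ strings, running the planner at this position in all $M$ cells is a tree with at most $Mn$ probes and lists of length one. Lemma 5.8 applies with $B=s$. So the minimum over strings of the number of $1$-wrong cells has expectation at least $\beta M/8$. Now average over the position and the coin tosses. There is an array such that, for every string, the action at a uniformly chosen core point is $1$-wrong with probability at least $\beta/8$.

In both cases $\beta=e^{-C_0}$ is an absolute constant. By (14), we have found one MDP in which every available policy has mean gap at least $cqH/\sqrt G$ under $U_0$.

Start this MDP from $U_0$. After $h$ steps the state is in $R_0$ with probability at least $(1-q)^h$, and given this it is uniform on $R_0$. Since $q\le1/H$,

$$\sum_{h\ge0}\gamma^h(1-q)^h\ge H/2 .$$

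Hence every available policy loses, at some initial state, at least

$$\frac{cqH^2}{\sqrt G}\ \ge\ cqH^2\sqrt{\frac Wn}\ \ge\ cH\min\Big\{1,\sqrt{\varphi(b)/n}\Big\}.$$

For the last step, note that $q=b$ and $W=1$ if $bH\le1$. Otherwise $q=1/H$ and $W\ge\min\{n,bH/2\}$.

By hypothesis, some available policy loses at most $\varepsilon$. If $\varepsilon/H$ is below a small enough constant, it follows that $n\ge cH^2\varphi(b)/\varepsilon^2$. Since $b\ge c\min\{K,L/(ds^{1/d})\}$, this proves (5). $\square$

*Proof of (7).* Here a single wrong decision suffices. Take $k=1$ and

$$q=1,\qquad\rho=2,\qquad W=\lfloor K/5\rfloor,\qquad u=\lfloor L/(10K)\rfloor .$$

Then (13) holds, the core of each cell is its centre, and $M\ge\frac15(L/(4K))^d$. By hypothesis, $M$ exceeds both $(KH^2/\varepsilon^2)^4$ and any required absolute constant. Set

$$t^2=\frac{\log M}{4C_0},\qquad G=\left\lfloor\frac{H^2t^2}{8\varepsilon^2}\right\rfloor .$$

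Then $t\ge1$, $\beta=M^{-1/4}$ and $G\ge1000t^2$. Also $GW\le M^{1/4}\log M\le M^{1/3}$.

Suppose that $1\le n\le GW/1000$. The counts in Lemma 5.9 are at most $e^B$, where

$$B=6n\log(40M)\le\sqrt M\le\beta M/64 .$$

By Lemma 5.8, there is an array on which every cache of size $n$ is $t$-wrong at the centre of some cell. By (14), its loss at that state is at least $Ht/(2\sqrt G)>\varepsilon$. Therefore

$$N^*>\frac{GW}{1000}\ge c\,\frac{KH^2}{\varepsilon^2}\log M\ge c\,\frac{KH^2}{\varepsilon^2}\,d\log\frac LK.\qquad\square$$

## 6. Conclusions and Further Work

We have determined the order of the smallest cache, and the trade-off between storage and on-line work for an atlas of caches. The lower bound, with storage counted in bits, holds for every randomized and adaptive on-line procedure.

The results qualify an observation of [17], that Monte-Carlo planning is much more sensitive to peaked densities than to rapidly varying ones. For optimal caches this is true only once $L$ is large, roughly when $L^d$ exceeds $K^{d+1}H^3/\varepsilon^2$. Below that threshold the roles are reversed: the optimal size is a power of $L$ and does not depend on $K$.

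Several questions remain. For large $L$, a factor $\log(KAH)$ separates our bounds on the $H^3$ term, and we have not settled the logarithms near the threshold. The off-line construction takes polynomial time only for fixed $d$, and we make no claim that its cost is optimal. We have matched Theorem 4.2 only when the storage is at least the on-line budget, and with storage counted in triples. Finally, we do not know whether the order $N_0$ can be attained with equal weights, or with values obtained by ordinary value iteration on the surviving points alone.

## References

[1] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91:325–349, 2013.

[2] D. Belomestny. When does noise make optimal planning easier? arXiv:2612.32437, 2026.

[3] D. Belomestny, J. Schoenmakers, and V. Zorina. Weighted mesh algorithms for general Markov decision processes: Convergence and tractability. arXiv:2407.00388, 2024.

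[4] R. L. Bray. A comment on "Using randomization to break the curse of dimensionality". *Econometrica*, 90(4):1915–1929, 2022.

[5] C. S. Chow and J. N. Tsitsiklis. An optimal one-way multigrid algorithm for discrete-time stochastic control. *IEEE Transactions on Automatic Control*, 36(8):898–914, 1991.

[6] A. Gál and P. B. Miltersen. The cell probe complexity of succinct data structures. *Theoretical Computer Science*, 379:405–417, 2007.

[7] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18:131–148, 1995.

[8] S. Heinrich and E. Sindambiwe. Monte Carlo complexity of parametric integration. *Journal of Complexity*, 15:317–341, 1999.

[9] I. Lev-Yehudi and V. Indelman. Graph sparse sampling: Breaking the curse of the horizon in continuous MDP planning. arXiv:2607.05359, 2026.

[10] G. Li, L. Shi, Y. Chen, Y. Chi, and Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. *Annals of Statistics*, 52(1):233–260, 2024.

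[11] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM Journal on Computing*, 44(5):1573–1582, 2015.

[12] Y. Makovoz. Random approximants and neural networks. *Journal of Approximation Theory*, 85:98–109, 1996.

[13] J. Matoušek. Improved upper bounds for approximation by zonotopes. *Acta Mathematica*, 177:55–73, 1996.

[14] V. Reis and T. Rothvoss. Linear size sparsifier and the geometry of the operator norm ball. In *Proceedings of SODA*, 2020.

[15] J. Rust. Using randomization to break the curse of dimensionality. *Econometrica*, 65(3):487–516, 1997.

[16] J. W. Siegel. Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285, 2023.

[17] Cs. Szepesvári. Efficient approximate planning in continuous space Markovian decision problems. *AI Communications*, 14(3):163–176, 2001.

[18] H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133:167–178, 1968.

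[19] Z. Zhang, X. Ji, and S. S. Du. Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. In *Proceedings of COLT*, 2021.

[20] M. Zurek and Y. Chen. Bellman residual bracketing: Resolving the sample complexity of discounted and average-reward RL. arXiv:2611.19566, 2026.
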